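# Lattice Restriction of Tensors: Complete Obstructions and Undecidable Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Christandl proposed to compare two tensors by placing each of them on all edges of a large hypergraph and asking whether subexponentially many local transformations of the first add up to the second. He asked whether the resulting preorders have a complete set of obstructions, as Strassen's asymptotic restriction does.

We give such a set for complex tensors on every lattice, and more generally on every hyperfinite sequence of hypergraphs of bounded degree. A transformation exists if and only if there is a degeneration on every finite patch of positive density, with the outside of the patch grouped into one vertex. This in turn holds if and only if no Young flattening of such a patch increases in rank.

When degrees are bounded and two edges share at most one vertex, as on the kagome lattice, we deduce that the preorder equals degeneration on concise tensors of the same format and never identifies inequivalent tensors. In contrast, on one fixed two-dimensional lattice it is undecidable whether an EPR pair with $q^2$ levels can be transformed into an adjacent pair with $q$ levels. The preorder is also undecidable for tensors of order eight on the cubic lattice.

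## Introduction

Strassen proved that asymptotic restriction of tensors is characterised by a family of monotone functions [2]. Christandl [1] placed this preorder in a larger family, with one member for each sequence of hypergraphs. The members given by lattices describe when the entanglement structure underlying a tensor network can be replaced by another one at subexponential cost. Open problem 2 of [1] asks whether the new preorders have a characterisation like Strassen's.

For lattices, the known constructions and obstructions do not meet. A degeneration on one edge gives a transformation on the lattice [3], but there are transformations which do not arise in this way [4]. Obstructions have been obtained by folding the lattice onto a fan and applying a Young flattening to one tensor factor [1, 4]. We will see that these are incomplete.

In this work we close the gap for all hyperfinite sequences of bounded degree, which include the lattices in every dimension. Take a finite set of vertices and group all the others into a single vertex. Theorem 10 says that a lattice transformation exists precisely when each of these finite *patches* admits a degeneration, with no direct sum allowed. Whenever a patch fails, the failure is witnessed by a Young flattening, and this forces an exponential cost on the whole lattice. The ranks of Young flattenings of patches are therefore a complete set of obstructions. The proof builds on the flattenings of [6], their multiplicativity [4, 5] and polynomial interpolation [3, 10]. The new step is to construct a flattening which detects any given failure and does not act on the outside of the patch.

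The characterisation has two contrasting consequences. The first is rigidity (Theorem 12). On the kagome lattice, and on the triangular lattice with edges on every second plaquette, concise tensors of equal format can be transformed into each other only if one degenerates to the other.

The second is undecidability (Theorem 14). No algorithm decides the preorder on the cubic lattice, and on a certain two-dimensional lattice none does even for single EPR pairs. On the latter lattice the optimal asymptotic bond dimension is thus not computable. Tilings have been used before to prove undecidability for tensor networks with given local tensors [7]. Here the local maps are not given, and we must rule out all of them, together with their limits and subexponential sums. Theorem 10 makes this possible.

We first fix notation and study a single patch. We then prove the characterisation and apply it to disjoint, lattice and linear hypergraphs. Undecidability is treated last, followed by some open problems.

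## Tensors and Hypergraphs

All vector spaces are complex and finite-dimensional. We write $T\geq T'$ if $T'$ is obtained from $T$ by applying a linear map to each tensor factor, and $T\sim T'$ if this holds in both directions. We write $T\trianglerighteq T'$ if $T'$ is a limit of restrictions of $T$. For tensors in the same space this means that $T'$ lies in the orbit closure of $T$ under the product of the general linear groups.

Every degeneration can be realised by local maps, polynomial in $\varepsilon$, that send $T$ to $\varepsilon^d(T'+\varepsilon T_1+\dots+\varepsilon^eT_e)$ [9]. The number $e$ is the *error degree*. Error degrees add under tensor products.

**Lemma 1** ([10], see also [5]). *If $T\trianglerighteq T'$ with error degree $e$, then $T^{\oplus(e+1)}\geq T'$.*

We write $\boxtimes$ for the Kronecker product, $R$ for tensor rank, $\mathrm{GHZ}_r$ for the unit tensor and $\mathrm{EPR}_r=\sum_{i=1}^r e_i\otimes e_i$. A tensor is *concise* if no local space can be replaced by a proper subspace.

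An edge of a $k$-uniform hypergraph $H$ is an ordered tuple of $k\geq2$ distinct vertices. Edges may be repeated, and there are no isolated vertices. Throughout, $t$ and $t'$ are nonzero tensors in a common space $V_1\otimes\dots\otimes V_k$, which can be arranged by padding with zeros. Placing $t$ on every edge gives
$$t_H\in\bigotimes_v W_v,$$
where $W_v$ has one tensor factor $V_j$ for each edge that contains $v$ in position $j$.

**Definition 2** ([1]). Let $\rho_H(t,t')$ be the least $r$ with $(t_H)^{\oplus r}\geq t'_H$. Equivalently, it is the least number of restrictions of $t_H$ whose sum is $t'_H$. For a sequence $\mathbf H=\{H_n\}$ in which $H_n$ has $n$ edges, write
$$t\gtrsim_{\mathbf H}t'\quad\text{if}\quad \rho_{H_n}(t,t')=2^{o(n)}.$$

The number $\rho_H$ is submultiplicative when the edges of $H$ are split into two sets, and it is at most $R(t')$ on a single edge. By Lemma 1, $t\trianglerighteq t'$ implies $t\gtrsim_{\mathbf H}t'$.

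**Definition 3.** The sequence $\mathbf H$ has *bounded degree* if there is a $\Delta$ such that every vertex lies in at most $\Delta$ edges. It is *linear* if any two edges share at most one vertex. It is *hyperfinite* [11] if for every $\eta>0$ there is a $K$ such that, for all large $n$, the vertices of $H_n$ can be partitioned into parts of size at most $K$, with at most $\eta n$ edges meeting more than one part.

**Example 4.** A *$D$-dimensional lattice* $\Lambda$ is a hypergraph on which $\mathbb Z^D$ acts freely, preserving positions, with finitely many orbits of vertices and edges. Fix representatives of the edge orbits. Their translates by $\{1,\dots,L\}^D$ form a *box*. Let $H_n$ be the largest box with at most $n$ edges, filled up with edges from the next box. We write $\gtrsim_\Lambda$ for the resulting preorder.

This sequence has bounded degree, and cutting into boxes of a fixed large size shows that it is hyperfinite. Only $O(n^{1-1/D})$ vertices of $H_n$ lie in an edge of $\Lambda$ outside $H_n$.

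## Patch Degeneration

**Definition 5.** Let $S$ be a finite nonempty set of vertices of a hypergraph. The *patch* $P$ of $S$ is obtained by keeping the edges that meet $S$ and grouping all vertices outside $S$ into one vertex $\infty$. We consider patches up to isomorphisms that preserve $\infty$ and the positions in each edge.

An edge of a patch may contain $\infty$ several times. Put
$$W_P=\bigotimes_{v\in S}W_v,\qquad G_P=\prod_{v\in S}\mathrm{GL}(W_v).$$
The tensor $t_P\in W_P\otimes W_\infty$ has order $|S|+1$. We denote by $E_P(t)\subseteq W_P$ its image as a linear map $W_\infty^*\to W_P$. In quantum language, this is the support of the reduced state on $S$.

**Definition 6.** A *Young flattening of $P$* is a $G_P$-equivariant linear map $Y:W_P\to\operatorname{Hom}(B,A)$, where $A$ and $B$ are rational representations of $G_P$, possibly reducible. Its value on $t$ is
$$F_Y(t)=\dim\sum_{w\in E_P(t)}Y(w)B .$$
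This is the rank of $(Y\otimes\mathrm{id})\,t_P$ as a matrix $B\otimes W_\infty^*\to A$.

For instance, $B=\mathbb C$, $A=W_P$ and $Y=\mathrm{id}$ give the Schmidt rank $\dim E_P(t)$.

In the next lemma, the equivalence of (a) and (c) is the familiar description of degeneration in a Grassmannian (compare [12, Theorem 4.3] and [13, Theorem 2.1]). What we need is (b).

**Lemma 7.** *Let $P$ be a patch and $N=\dim E_P(t)$. Let $X$ be the closure of the $G_P$-orbit of $E_P(t)$ in the Grassmannian $\operatorname{Gr}(N,W_P)$. The following are equivalent.*

*(a) $t_P\trianglerighteq t'_P$.*

*(b) $F_Y(t)\geq F_Y(t')$ for every Young flattening $Y$ of $P$.*

*(c) $E_P(t')\subseteq x$ for some $x\in X$.*

*Proof.* (a)⇒(b). The rank of $(Y\otimes\mathrm{id})T$ is invariant under $G_P\times\mathrm{GL}(W_\infty)$ and cannot increase in a limit.

(b)⇒(c). Suppose that (c) fails. Let $\widehat X\subseteq\bigwedge^NW_P$ be the affine cone over $X$ in the Plücker embedding, and let $\mathcal R=\bigoplus_m\mathcal R_m$ be its coordinate ring. For $m\geq1$ put
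$$A=\mathcal R_m,\qquad B=\Big(\bigwedge\nolimits^{N+1}W_P\Big)^*\otimes\mathcal R_{m-1},$$
and let $Y(w)(\xi\otimes f)$ be the function
$$\omega\longmapsto \xi(w\wedge\omega)\,f(\omega)\qquad(\omega\in\widehat X).$$
Since $X$ is invariant under $G_P$, this is a Young flattening.

If $\omega\neq0$ represents the subspace $x$, then $w\wedge\omega=0$ exactly when $w\in x$. So for $w\in E_P(t)$, all functions in $Y(w)B$ vanish at the point $E_P(t)$ of $X$. Hence $F_Y(t)\leq\dim\mathcal R_m-1$.

On the other hand, $\sum_{w\in E_P(t')}Y(w)B$ is the part of degree $m$ of the ideal of $\mathcal R$ generated by the linear forms $\omega\mapsto\xi(w\wedge\omega)$ with $w\in E_P(t')$. As (c) fails, these forms have no common zero on $X$. By the projective Nullstellensatz, the ideal contains $\mathcal R_m$ for large $m$. For such $m$ we have $F_Y(t')=\dim\mathcal R_m$, and (b) fails.

(c)⇒(a). Orbits are constructible, so their Zariski and Euclidean closures agree. Choose $g_i\in G_P$ with $g_iE_P(t)\to x$, and let $\pi_i$ be the orthogonal projection onto $g_iE_P(t)$. Then $(\pi_i\otimes\mathrm{id})t'_P\to t'_P$. The image of $(\pi_i\otimes\mathrm{id})t'_P$ is contained in that of $(g_i\otimes\mathrm{id})t_P$. It therefore equals $(g_i\otimes h_i)t_P$ for some linear map $h_i$ on $W_\infty$. ∎

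## Asymptotic Hypergraph Restriction

Call disjoint vertex sets *separated* if no edge meets two of them. Let $\nu_P(H)$ be the largest number of separated sets in $H$ whose patch is $P$. We call $P$ *frequent* in $\mathbf H$ if
$$\limsup_{n\to\infty}\nu_P(H_n)/n>0 .$$
For a lattice $\Lambda$, the frequent patches are exactly the patches of $\Lambda$. Each of these has $\Omega(n)$ separated translates inside $H_n$, and any other patch must use one of the $o(n)$ boundary vertices.

We begin with the construction. Its idea is that the outside of a large patch can be simulated at a cost determined by the boundary.

**Theorem 8** (Construction). *Let $\mathbf H$ be hyperfinite and of bounded degree. If $t_P\trianglerighteq t'_P$ for every frequent patch $P$, then $t\gtrsim_{\mathbf H}t'$.*

*Proof.* Let $d=\max\{R(t),R(t')\}$. Suppose that the patch $P$ of a set $S$ satisfies $t_P\trianglerighteq t'_P$. Let $H[S]$ consist of the edges contained in $S$, and let $b_S$ be the number of other edges meeting $S$.

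The tensor $t_P$ is the Kronecker product of $t_{H[S]}$ with a tensor of rank at most $d^{b_S}$. Moreover, $t'_P$ restricts to $t'_{H[S]}$, with a one-dimensional space at $\infty$. Hence $t'_{H[S]}$ is a limit of sums of $d^{b_S}$ restrictions of $t_{H[S]}$, that is,
$$(t_{H[S]})^{\oplus d^{b_S}}\trianglerighteq t'_{H[S]} .\tag{1}$$

Fix $\eta>0$ and partition the vertices of $H_n$ as in Definition 3. Only finitely many patches arise from the parts, over all $n$. Each part is separated from all but at most $kK\Delta$ others. So a given patch $P$ arises from at most $(kK\Delta+1)\nu_P(H_n)$ parts. In particular, the parts whose patch is not frequent contain $o(n)$ edges in total.

Apply (1) to all the remaining parts. There are at most $kn$ of them, their error degrees are bounded by a number $e$ independent of $n$, and $\sum_S b_S\leq k\eta n$. Take the tensor product of these degenerations and apply Lemma 1. At most $\eta n+o(n)$ edges are left, and each costs a factor of at most $d$. Thus
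$$\rho_{H_n}(t,t')\leq(ekn+1)\,d^{(k+1)\eta n+o(n)}.$$
Since $\eta$ was arbitrary, the left-hand side is $2^{o(n)}$. ∎

The obstruction needs no assumption on the hypergraph. As for the fan in [4], the flattenings multiply because they do not act on the vertices that different patches have in common.

**Theorem 9** (Obstruction). *Let $Y$ be a Young flattening of a patch $P$, and let $\nu=\nu_P(H)\geq1$ for a finite hypergraph $H$. If $(t_H)^{\oplus r}\trianglerighteq t'_H$, then*
$$r\,F_Y(t)^\nu\geq F_Y(t')^\nu .$$

*Proof.* Choose $\nu$ separated sets with patch $P$, and write $\bigotimes_vW_v=W_P^{\otimes\nu}\otimes W_{\rm out}$. For $T$ in this space, let $\Phi(T)$ be the rank of
$$(Y^{\otimes\nu}\otimes\mathrm{id})T:\ B^{\otimes\nu}\otimes W_{\rm out}^*\to A^{\otimes\nu}.$$
The function $\Phi$ is subadditive and invariant under $\prod_v\mathrm{GL}(W_v)$, and it cannot increase in a limit. Since $t'_H$ is a limit of sums of $r$ tensors in the orbit closure of $t_H$, we get $\Phi(t'_H)\leq r\,\Phi(t_H)$.

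No edge meets two of the chosen sets, so the image of $t_H:W_{\rm out}^*\to W_P^{\otimes\nu}$ is $E_P(t)^{\otimes\nu}$. Therefore $\Phi(t_H)=F_Y(t)^\nu$, and likewise for $t'$. ∎

**Theorem 10** (Characterisation). *Let $\mathbf H$ be hyperfinite and of bounded degree, for instance a lattice. The following are equivalent.*

1. *$t\gtrsim_{\mathbf H}t'$.*
2. *$F_Y(t)\geq F_Y(t')$ for every Young flattening $Y$ of every frequent patch.*
3. *$t_P\trianglerighteq t'_P$ for every frequent patch $P$.*

*The implications 1⇒2⇔3 hold for every sequence $\mathbf H$.*

*Proof.* For 1⇒2, take $\nu$-th roots in Theorem 9 along a subsequence on which $\nu_P(H_n)=\Omega(n)$. Lemma 7 gives 2⇔3, and Theorem 8 gives 3⇒1. ∎

We now look at three kinds of hypergraphs.

**Disjoint.** When $H_n$ consists of $n$ disjoint edges, the patch of a single edge is frequent. Hence
$$t\gtrsim_{\mathbf{Disjoint}}t'\iff t\trianglerighteq t'.$$
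That Young flattenings detect every failure of degeneration is consistent with the barriers for rank methods [14, 15]. Those barriers concern the comparison of $F_Y(t')$ with the value of $Y$ on simple tensors, whereas we compare with its value on $t$.

**Lattice.** Here all patches are frequent, and we obtain the following.

**Theorem 11.** *Let $\Lambda$ be a $D$-dimensional lattice.*

1. *The least $r$ with $(t_{H_n})^{\oplus r}\trianglerighteq t'_{H_n}$ is $2^{O(n^{1-1/D})}$ if $t\gtrsim_\Lambda t'$, and $2^{\Omega(n)}$ otherwise.*
2. *For fixed $t$, the tensors $t'\in V_1\otimes\dots\otimes V_k$ with $t\gtrsim_\Lambda t'$, together with $0$, form a Zariski-closed set. It is defined by finitely many inequalities $F_Y(t')\leq F_Y(t)$.*
3. *The pairs of integer tensors with $t\not\gtrsim_\Lambda t'$ are recursively enumerable.*

*Proof.* 1. If $t\gtrsim_\Lambda t'$, apply (1) to the set $S$ of vertices all of whose edges in $\Lambda$ belong to $H_n$. Only $O(n^{1-1/D})$ edges of $H_n$ are not contained in $S$. Otherwise, combine Theorems 9 and 10.

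2. Each inequality is the vanishing of certain minors. By Hilbert's basis theorem, finitely many suffice.

3. Enumerate the patches. For each of them, degeneration is decidable by quantifier elimination over the reals. ∎

The second statement parallels the closedness results for Strassen's preorder in [16].

**Linear.** The kagome lattice is linear, and so is the triangular lattice with edges on every second plaquette. The next theorem does not require hyperfiniteness.

**Theorem 12** (Rigidity). *Let $\mathbf H$ be linear and of bounded degree.*

1. *If $t$ and $t'$ are both concise in $V_1\otimes\dots\otimes V_k$, then $t\gtrsim_{\mathbf H}t'$ if and only if $t\trianglerighteq t'$.*
2. *For arbitrary nonzero $t$ and $t'$, we have $t\gtrsim_{\mathbf H}t'\gtrsim_{\mathbf H}t$ if and only if $t\sim t'$.*

*Proof.* The "if" directions are clear. Since the degree is bounded, the vertex sets of single edges have finitely many patches, and $\Omega(n)$ of these sets are separated. So the patch $P$ of some edge $e$ is frequent. The patches of nonempty subsets of $e$ are then frequent too.

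1. For the $j$-th vertex $v$ of $e$ write $W_v=V_j\otimes U_v$, and put $U=\bigotimes_{v\in e}U_v$. Every other edge meets $e$ in at most one vertex, so conciseness gives
$$E_P(t)=t\otimes U,\qquad E_P(t')=t'\otimes U.$$
These spaces have the same dimension. By Theorem 10 and Lemma 7(c), there are $g_i\in G_P$ with $g_i(t\otimes U)\to t'\otimes U$.

Fix a nonzero product vector $u=\bigotimes_v u_v\in U$. After normalising and passing to a subsequence, the vectors $g_i(t\otimes u)$ converge to $t'\otimes u'$ for some $u'\neq0$. Thus $t\sim t\boxtimes u\trianglerighteq t'\boxtimes u'\geq t'$.

2. For nonempty $S\subseteq e$, let $r(S)$ be the Schmidt rank between $S$ and its complement. By Theorem 10 it is the same for $t$ and $t'$. Let $v$ be the $j$-th vertex of $e$. By linearity, the contributions of all edges other than $e$ cancel in
$$r(\{v\})\,r(e\setminus\{v\})/r(e),$$
and what remains is the square of the rank of the $j$-th flattening of the tensor. So, up to equivalence, $t$ and $t'$ are concise in the same space. By part 1 they have the same orbit closure, and hence the same orbit. ∎

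**Example 13.** Let $\mathcal A$ be a commutative unital algebra of dimension $r$ that is not smoothable. Such algebras exist for $r=8$ [17]. Its multiplication tensor $t'$ is concise and has border rank greater than $r$ [18]. By Theorem 12, $\mathrm{GHZ}_r\not\gtrsim_\Lambda t'$ on both lattices above.

The fan obstructions of [1] do not detect this. They apply an equivariant map $Y$ to the third factor of a Kronecker power. Take the third factor to be an input of the multiplication. The flattening of $t'$ is then the matrix $Y(\xi)$ over $\mathcal A$, where $\xi\in\mathcal A^r$ lists a basis beginning with $1$. Since $\xi=ge_1$ for some $g\in\mathrm{GL}_r(\mathcal A)$, equivariance shows that its complex rank is $r\cdot\operatorname{rk}Y(e_1)$. This is also the value on $\mathrm{GHZ}_r$. The same argument applies to the tensor powers of $\mathcal A$.

## Undecidable Lattices

By Theorem 11, lattice restriction lies in the class $\Pi_1^0$ of complements of recursively enumerable sets. We now show that it can be complete for this class.

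The *cubic lattice* has vertex set $\mathbb Z^3$, and its edges are the unit cubes. The position of a vertex in a cube is its parity vector in $\{0,1\}^3$. Grouping by parity folds this lattice onto the Strassen hypergraph.

**Theorem 14** (Undecidability). *Deciding $t\gtrsim_\Lambda t'$ is $\Pi^0_1$-complete in each of the following cases.*

*(a) $\Lambda$ is a certain fixed two-dimensional $3$-uniform lattice, the input is a positive integer $q$, and*
$$t=\mathrm{EPR}_{q^2}\otimes e_0,\qquad t'=e_0\otimes\mathrm{EPR}_q .$$

*(b) $\Lambda$ is the cubic lattice, and the input is a pair of integer tensors of order eight.*

In case (a), it follows that the least bond dimension $d$ with $\mathrm{EPR}_d\otimes e_0\gtrsim_\Lambda e_0\otimes\mathrm{EPR}_q$ is not a computable function of $q$. In both cases, there is no computable bound on the size of the patches needed in Theorem 10.

We reduce from Wang tilings. A tile is a tuple $\tau=(\tau_1,\tau_2,\tau_3,\tau_4)$ of north, east, south and west colours, and adjacent tiles must agree on their common side. Whether a finite set of tiles can tile the plane is $\Pi_1^0$-complete [19]. By compactness, it can if and only if it tiles arbitrarily large squares.

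Both reductions rest on a lemma that turns a degeneration into a local unitary equivalence. Equip all spaces with inner products. Call a nonzero tensor *balanced* if its reduced state at each vertex is proportional to the identity. We use three facts about the action of the product of the special linear groups [20, 21], which have also been applied to tensor networks in [8].

- An orbit closure that does not contain $0$ contains a balanced tensor.
- Balanced tensors have closed orbits, and balanced tensors in the same orbit differ by local unitaries.
- Invariant polynomials separate closed orbits.

**Lemma 15.** *Let $T=\boxtimes_KT_K$ be a finite Kronecker product, and let $T\trianglerighteq T'$ with $T'$ balanced. Suppose that the vertices are divided into two kinds. A* private *vertex belongs to one factor $T_K$, and the other factors have dimension one there. At a* tight *vertex, $T$ and $T'$ have the same local dimension.*

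*Then, up to a scalar and local unitaries, $T'=\boxtimes_K\phi_K$, where $\phi_K$ is a balanced degeneration of $T_K$ with the same spaces as $T_K$ at the tight vertices.*

*Let $\mathcal Z_K$ be the set of tensors obtained from $T_K$ by mapping its private spaces to those of $T'$. For all $K$ such that every nonzero element of $\mathcal Z_K$ is balanced, we can take $\phi_K\in\overline{\mathcal Z_K}$.*

*Proof.* Take a sequence of restrictions converging to $T'$. At the tight vertices the maps are square, and we may perturb them to be invertible. Apply the private maps first. This gives $\psi_{K,i}\in\mathcal Z_K$ and invertible local maps $g_i$ with
$$g_i(\boxtimes_K\psi_{K,i})\to T'.$$

Some homogeneous invariant of positive degree is nonzero at $T'$. So, for large $i$, the orbit closure of $\boxtimes_K\psi_{K,i}$ does not contain $0$, and neither does that of any factor. Choose a balanced unit vector $\phi_{K,i}$ proportional to an element of the orbit closure of $\psi_{K,i}$. If $\psi_{K,i}$ is balanced, choose its normalisation. There are then scalars $c_i$ such that every invariant $f$ satisfies
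$$f(c_i\boxtimes_K\phi_{K,i})=f(g_i\boxtimes_K\psi_{K,i})\to f(T').$$

Pass to a subsequence on which $\phi_{K,i}\to\phi_K$ for all $K$. Each $\phi_K$ is a balanced degeneration of $T_K$, and $\phi=\boxtimes_K\phi_K$ is balanced. Some homogeneous invariant of positive degree is nonzero at $\phi$, so the $c_i$ are bounded. Let $c$ be a limit point. All invariants agree on $c\phi$ and $T'$. Hence $c\neq0$, and the two tensors differ by local unitaries. ∎

**Networks.** A *network* $a$ assigns a positive integer $a(uv)$ to each unordered pair of vertices. Let $\mathrm{EPR}(a)$ be the tensor with $\mathrm{EPR}_{a(uv)}$ on each pair. Its Schmidt rank across a vertex set $U$ is
$$a(\partial U)=\prod_{u\in U,\ v\notin U}a(uv),$$
and its local dimension at $u$ is $a(u):=a(\partial\{u\})$.

A degeneration $\mathrm{EPR}(a)\trianglerighteq\mathrm{EPR}(b)$ implies $a(\partial U)\geq b(\partial U)$ for all $U$. Conversely, suppose that $a$ is supported on the edges of a tree and $b$ on pairs of its vertices. If the inequality holds for the cut defined by each tree edge, then entanglement swapping along the tree gives $\mathrm{EPR}(a)\geq\mathrm{EPR}(b)$.

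The next lemma uses local operator algebras in the manner of [22].

**Lemma 16.** *In Lemma 15, suppose that $T'=\mathrm{EPR}(b)$. Then $b=\prod_Kb_K$ for networks $b_K$ such that $\phi_K=\mathrm{EPR}(b_K)$ up to a scalar and local unitaries.*

*Proof.* Let $\varrho^K_{uv}$ be the reduced state of $\phi_K$ on $u$ and $v$. Let $\mathcal A^K_{uv}$ be the space of all operators $\operatorname{tr}_v[\varrho^K_{uv}(1\otimes M)]$ at $u$. It is closed under adjoints, and it contains the identity because $\phi_K$ is balanced. Its dimension is the operator Schmidt rank of $\varrho_{uv}^K$, which is symmetric in $u$ and $v$.

The corresponding space for $\boxtimes_K\phi_K$ is $\mathcal A_{uv}=\bigotimes_K\mathcal A^K_{uv}$. Computing it from $\mathrm{EPR}(b)$ instead, we find the full matrix algebra on the half of the pair $uv$ held by $u$. It follows that each $\mathcal A_{uv}^K$ is closed under products and has trivial centre. It is therefore a full matrix algebra of some size $b_K(uv)=b_K(vu)$, and $\prod_Kb_K(uv)=b(uv)$.

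For fixed $K$ and $u$, the algebras $\mathcal A^K_{uv}$ commute with each other. So they act on distinct tensor factors of the space of $\phi_K$ at $u$. These factors exhaust the space, because $\prod_K\prod_vb_K(uv)=b(u)$.

Finally, the state on $\mathcal A_{uv}\otimes\mathcal A_{vu}$ is pure, and it is the product over $K$ of the states on $\mathcal A^K_{uv}\otimes\mathcal A^K_{vu}$. Each of these is therefore pure. It is maximally entangled because $\phi_K$ is balanced. ∎

The levels of each target pair must thus be shared out among the factors as *divisors*. We encode tilings in the choice of divisors.

For a site $z\in\mathbb Z^2$, let $\ell_1(z),\dots,\ell_4(z)$ be its north, east, south and west bonds. Add an object $\ell_0(z)$ that belongs to $z$ alone. We call all of these *links*. Given $q$, consider unknown positive integers $x_\ell$ and $s_z$ subject to
$$x_\ell\mid q,\qquad s_z^2\mid q,\qquad \frac q{s_z^2}\leq\Pi_z^2\leq q\,s_z^2,\qquad\text{where }\ \Pi_z=\prod_{j=0}^4x_{\ell_j(z)}^{\,2^j}.\tag{2}$$
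The following lemma uses the digit encoding familiar from subset sum and partition [23].

**Lemma 17.** *From a finite nonempty tile set one can compute $q$ such that, for every set of sites, (2) is solvable on this set if and only if the set can be tiled.*

*Proof.* Let the colours be $0,\dots,C-1$ and put $B=32^C$. For a colour $c$ and a tile $\tau$, let $n_c(\tau)=\sum_{j:\tau_j=c}2^j\leq30$. Let $I$ consist of the colours, the tiles and two further symbols $\flat$ and $\sharp$. Define distinct positive weights
$$w_c=32^c,\qquad w_\tau=3B-\sum_cn_c(\tau)32^c,\qquad w_\flat=M,\qquad w_\sharp=61M+6B-\Sigma,$$
where $\Sigma=\sum_cw_c+\sum_\tau w_\tau$ and $M=32\Sigma$. Consider the equation
$$\sum_{i\in I}(2n_i-1)w_i=0,\qquad n_i\in\{0,\dots,31\}.\tag{3}$$

Equation (3) says that $\sum_in_iw_i=31M+3B$. This forces $n_\sharp=0$. The colours and tiles contribute less than $M$, so $n_\flat=31$ and they contribute exactly $3B$. The colours contribute less than $B$, and $2B<w_\tau\leq3B$. So one tile $\tau$ has $n_\tau=1$ and all others have coefficient $0$. Uniqueness of digits then gives $n_c=n_c(\tau)$ for all $c$. Conversely, each tile gives a solution of (3) in this way.

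Put $\kappa=31|I|$. By Bertrand's postulate there are distinct odd primes $p_i$ with $0<\log_2p_i-200\kappa w_i<1$. Set
$$q=2^{2\kappa}\prod_{i\in I}p_i .$$
For any choice of divisors $x_\ell$, we have $\Pi_z=2^m\prod_ip_i^{n_i}$ with $0\leq m\leq62\kappa$ and $0\leq n_i\leq31$. The binary digits of $n_i$ record which of the five variables at $z$ are divisible by $p_i$. Moreover,
$$\log_2(\Pi_z^2/q)=200\kappa\sum_i(2n_i-1)w_i+2(m-\kappa)+\theta,\qquad|\theta|\leq61|I|\leq2\kappa .$$

Suppose that (2) holds. Then $s_z$ divides $2^\kappa$, so the left-hand side has absolute value at most $2\kappa$. The first term on the right thus has absolute value at most $126\kappa$, and so it vanishes. By (3), each site carries a tile $\tau$ such that, for $1\le j\le4$, the only colour prime dividing $x_{\ell_j(z)}$ is $p_{\tau_j}$. These tiles match.

Conversely, given a tiling, put $x_\ell=p_\flat p_c$ on a bond of colour $c$. At a site with tile $\tau$, put $x_{\ell_0(z)}=2^\kappa p_\flat p_\tau$ and $s_z=2^\kappa$. Then (3) holds and $m=\kappa$, which gives (2). ∎

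*Proof of Theorem 14(a).* We define two periodic networks, a supply $a$ and a demand $b$. All values not mentioned are $1$.

*The demand.* For every link $\ell$ take a cycle $C_\ell$ of length $96$. For every site $z$ take a dumbbell $D_z$, that is, two disjoint triangles joined by one edge, called the bridge. The vertices of these disjoint graphs are the *terminals*. Put $b=q$ on each of their edges.

*The supply.* For every site add four *hubs* $g_z,h_z,h_z^+,h_z^-$. The network $a=\prod_Ka_K$ is a product over trees $K$, two for each site.

- The first tree joins $g_z$ to each vertex $u$ of $C_{\ell_0(z)}$ and $D_z$, with value $q^{\deg u-1}$. Here $\deg u$ is the degree in the cycle or dumbbell.
- The *main tree* has an edge $h_z^+h_z$ of value $q^2$ and an edge $h_z^-h_z$ of value $q^{62}$. Its leaves are the vertices of $D_z$ and of the five cycles $C_{\ell_j(z)}$, each attached by an edge of value $q$.

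The leaves of the main tree are attached as follows. One triangle of $D_z$ is attached to $h_z^+$ and the other to $h_z^-$. Number the vertices of $C_{\ell_j(z)}$ cyclically as $u_1,\dots,u_{96}$, where the two sites of a bond use numberings that differ by a shift of one. For $0\leq i<2^j$, attach $u_{6i+1},u_{6i+2}$ to $h_z^+$ and $u_{6i+4},u_{6i+5}$ to $h_z^-$. Attach the remaining vertices to $h_z$.

Every terminal $u$ lies in exactly two trees and satisfies $a(u)=b(u)$. Every hub lies in one tree.

*The lattice.* The values of $a$ and $b$ are powers of $q$ whose exponents do not depend on $q$. Order each pair $uv$ in a periodic way. For each factor $q$ of $b(uv)$, add a new vertex $w$ and the edge $(w,v,u)$. For each factor $q$ of $a(uv)$, add a new vertex $w$ and the two edges $(w,v,u)$ and $(u,v,w)$. This defines a fixed lattice $\Lambda$.

Placing $t$ on the edges gives $\mathrm{EPR}(a^2)$, together with a pair with $q^2$ levels on each $wv$. Placing $t'$ gives $\mathrm{EPR}(ab)$, together with a pair with at most $q$ levels on each $wv$.

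*What one main tree can supply.* Let $K$ be the main tree at $z$. Consider networks $b_K$ supported on the edges of its five cycles and its dumbbell, with $b_K(u)=q$ at each of its terminals.

On $C_\ell$ the values must alternate. They are $x_\ell$ on $u_{2i}u_{2i+1}$ and $q/x_\ell$ on $u_{2i-1}u_{2i}$, for some divisor $x_\ell$ of $q$. On the dumbbell, the four edges adjacent to the bridge must have a common value $s_z$. The bridge then has value $q/s_z^2$ and the other two edges have value $q/s_z$. So these networks correspond exactly to the choices of $x_\ell\mid q$ and $s_z^2\mid q$.

Let $U^\pm$ consist of $h_z^\pm$ and its leaves. Each attached pair of cycle vertices contributes $x_\ell^2$ to $b_K(\partial U^+)$, or $(q/x_\ell)^2$ to $b_K(\partial U^-)$. The bridge crosses both cuts. Since $\sum_{j=0}^42^j=31$, we obtain
$$b_K(\partial U^+)=\Pi_z^2\,\frac q{s_z^2},\qquad b_K(\partial U^-)=\frac{q^{62}}{\Pi_z^2}\,\frac q{s_z^2}.$$
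The cut conditions $b_K(\partial U^+)\leq q^2$ and $b_K(\partial U^-)\leq q^{62}$ are therefore the two inequalities in (2). Because of the shift in numbering, two neighbouring main trees supply values with product $q$ on their common cycle exactly when they use the same $x_\ell$.

Now let $q$ be given by Lemma 17.

*A tiling gives a transformation.* A solution of (2) on $\mathbb Z^2$ defines $b_K$ for the main trees. Give the tree at $g_z$ the complementary values on $C_{\ell_0(z)}$ and $D_z$. Then $b=\prod_Kb_K$, and every tree satisfies its cut conditions. Hence $\mathrm{EPR}(a_K^2)\geq\mathrm{EPR}(a_Kb_K)$ for every $K$. The pairs $wv$ can simply be truncated. A finite vertex set meets finitely many trees, and the other trees contribute only at $\infty$. So $t_P\geq t'_P$ for every patch, and Theorem 10 gives $t\gtrsim_\Lambda t'$.

*A transformation gives a tiling.* Suppose that $t\gtrsim_\Lambda t'$, and fix a square of sites. Let $S$ consist of the vertices of their trees, together with the new vertices $w$ whose $v$ is among them. By Theorem 10, the patch of $S$ admits a degeneration. Grouping each $w$ with its $v$ gives
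$$\mathrm{EPR}(a^2)\trianglerighteq\mathrm{EPR}(ab),$$
where the outside of $S$ is contracted to $\infty$.

Factor the left-hand side into the tensors $\mathrm{EPR}(a_K^2)$ for the trees of the square, and one more factor for all other trees. The hubs and $\infty$ are private, and the terminals are tight. Lemmas 15 and 16 give a factorisation $ab=\prod_Kc_K$. For each tree of the square, $\mathrm{EPR}(a_K^2)\trianglerighteq\mathrm{EPR}(c_K)$, and $c_K(u)=a_K(u)^2$ at the terminals.

Each $c_K$ is supported on pairs of vertices of its own factor. Every edge of a tree $K$ of the square contains a hub, which belongs to no other factor, so $c_K=a_K$ on that edge. Thus $b_K=c_K/a_K$ is a network supported on the cycles and the dumbbell attached to $K$. It satisfies $b_K(u)=a_K(u)$ at the terminals and $b_K(\partial U)\leq a_K(\partial U)$ for all $U$. On the cycle of a bond inside the square, the two main trees give values with product $q$.

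By the computation above, (2) is solvable on the square. So every square can be tiled, and hence so can the plane. ∎

**Cubes.** The lattice just constructed does not fold onto the Strassen hypergraph. On the cubic lattice we put the tile set into the tensor instead. Neighbouring cubes will exchange copies of $\mathrm{GHZ}_4$ and of the $2\times2$ matrix multiplication tensor $\mathrm{EPR}_\triangle$. Both are balanced tensors in $\mathbb C^4\otimes\mathbb C^4\otimes\mathbb C^4$.

*Proof of Theorem 14(b).* Name the four vertical faces of a cube by the parity conditions $p_1=0$, $p_1=1$, $p_2=0$ and $p_2=1$. A face has the same name in both cubes that contain it. A *signed tile* assigns an integer to each of these four names. A *matching* assigns signed tiles to cubes so that the two integers on each common vertical face add up to zero.

*From Wang tiles to signed tiles.* Write $[c,\gamma]=2c+\gamma+1$ for a colour $c\geq0$ and a bit $\gamma$. For each Wang tile $\tau$ and bits $\alpha,\beta$, form the following signed tile.

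| face | $p_1=\alpha$ | $p_1=1-\alpha$ | $p_2=\beta$ | $p_2=1-\beta$ |
|---|---|---|---|---|
| value | $[\tau_2,\beta]$ | $-[\tau_4,\beta]$ | $[\tau_1,\alpha]$ | $-[\tau_3,\alpha]$ |

The bits declare which faces are east and north. In a matching, two neighbours agree on the orientation of the axis joining them, because of the signs. They agree on the other horizontal axis because of the transmitted bit. So a matching of a horizontal square of cubes gives a Wang tiling of a square. Conversely, a tiling of the plane gives a matching of every layer of cubes.

*The tensors.* Identify the set of these signed tiles with $\mathbb Z_m$, and let $C$ bound the absolute values of their entries. The tensors $\Omega_\sigma=\sum_{i\in\mathbb Z_m}e_i\otimes e_{i+\sigma}$ are mutually orthogonal EPR pairs. Mark the two space diagonals $\{100,011\}$ and $\{010,101\}$. In each vertical face $Q$, fix a triple of positions other than $000$.

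Let $t_\sigma$ be the tensor on the seven positions other than $000$ that has $\Omega_\sigma$ on both marked diagonals and
$$\mathrm{GHZ}_4^{\boxtimes(C+\sigma(Q))}\boxtimes\mathrm{EPR}_\triangle^{\boxtimes(C-\sigma(Q))}$$
on the triple of each vertical face $Q$. Define $t_\circ$ in the same way, with $\Omega_0$ on both diagonals and all exponents equal to $C$. These tensors lie in a common space. With the first factor at position $000$, put
$$t=\sum_\sigma e_\sigma\otimes t_\sigma,\qquad t'=e_0\otimes t_\circ .$$
We call the vertices of parity $000$ *even*. Each cube contains exactly one.

*A tiling gives a transformation.* Given a matching, each even vertex selects the prescribed $t_\sigma$ on each of its eight cubes. A local shift turns $\Omega_\sigma$ into $\Omega_0$. Every vertical face now carries $2C$ copies of each of the two $3$-tensors, as it does for $t'$. So $t_P\geq t'_P$ for every patch, and Theorem 10 applies.

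*A transformation gives a tiling.* Suppose that $t\gtrsim_\Lambda t'$. By Theorem 10, the patch $P$ of $S=\{1,\dots,2L+1\}^3$ satisfies $t_P\trianglerighteq t'_P$.

Write $t_P=\boxtimes_KT_K$, with one factor for the eight cubes around each even vertex $K\in S$ and one factor for all remaining cubes. At the even vertices and at $\infty$, reduce the spaces of $t'_P$ to their supports. Then $t'_P$ is balanced, since it is a product of EPR pairs and GHZ states. Lemma 15 applies with the even vertices and $\infty$ private and all other vertices tight.

For an even vertex $K$, the set $\mathcal Z_K$ is the linear space of tensors
$$\psi=\sum_{\boldsymbol\sigma\in\mathbb Z_m^8}\lambda_{\boldsymbol\sigma}\,t_{\boldsymbol\sigma},$$
where $t_{\boldsymbol\sigma}$ has $t_{\sigma_e}$ on the cube $e$. Let $U$ be a single vertex, or the first marked diagonal of a cube. Every cube has a marked diagonal disjoint from $U$, so all cross terms vanish in the reduced state on $U$:
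$$\varrho_U(\psi)=\sum_{\boldsymbol\sigma}|\lambda_{\boldsymbol\sigma}|^2\varrho_U(t_{\boldsymbol\sigma}).\tag{4}$$
In particular, every nonzero $\psi$ is balanced. By Lemma 15, $t'_P$ equals $\phi=\boxtimes_K\phi_K$ up to a scalar and local unitaries, with $\phi_K\in\mathcal Z_K$ for every even vertex $K$.

Call $K$ *inner* if its eight cubes avoid the boundary of $S$. Let $e$ be one of these cubes and $U$ its first marked diagonal. No other factor of $\phi$ involves both vertices of $U$. By (4), the reduced state of $\phi$ on $U$ is an identity matrix tensored with a mixture of the states $\Omega_{\sigma_e}$, for $\boldsymbol\sigma$ in the support of $\lambda$. For $t'_P$ the mixture has a single term. Comparing ranks shows that $\sigma_e$ is constant on the support of $\lambda$. Thus $\phi_K$ is proportional to a single $t_{\boldsymbol\sigma}$, and every cube around an inner vertex receives a signed tile.

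Let $Q$ be a vertical face shared by two such cubes, and let $x$ be the sum of their values on $Q$. The triple of $Q$ contains a diagonal $U$ of $Q$. The only constituents of $\phi$ that involve both ends of $U$ are $2C+x$ copies of $\mathrm{GHZ}_4$ and $2C-x$ copies of $\mathrm{EPR}_\triangle$.

The partial transpose of the two-vertex reduced state has rank $4$ for $\mathrm{GHZ}_4$ and rank $16$ for $\mathrm{EPR}_\triangle$. Hence the partial transpose of $\varrho_U(\phi)$ has $4^{-x}$ times the rank of that of $\varrho_U(t'_P)$. This rank is invariant under local unitaries, so $x=0$.

We have found a matching on a block of cubes of side $2L-4$. Since $L$ was arbitrary, the plane can be tiled. ∎

## Conclusion

On hyperfinite sequences of bounded degree, the hypergraph preorders of [1] are determined by finite patches, and Young flattenings form a complete set of obstructions. This answers Open problem 2 of [1] for the disjoint and lattice preorders. The obstructions can be enumerated, and Theorem 14 shows that on some lattices there can be no corresponding enumeration of the possible transformations.

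The characterisation says nothing about Strassen's own preorder, whose hypergraphs have no frequent patch. It would be interesting to know whether flattenings remain complete on the fan, which has just two vertices of unbounded degree (Open problem 1).

Our reductions use edges that share several vertices. On the kagome lattice, Theorem 12 makes the preorder decidable for concise tensors of equal format. We do not know whether it is decidable there for all tensors (Open problem 2), or whether it is decidable on every one-dimensional lattice (Open problem 3).
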